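# A short proof of Berry-Esseen bounds for recursive kernel density estimators under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_j\}$ be a stationary $\alpha$-mixing sequence whose density $f$ is continuous and positive at $x$. Liu and Niu obtained Berry-Esseen bounds for two recursive kernel estimators of $f(x)$ by the method of large and small blocks. We give a short proof that uses no blocks. Under their conditions on the joint densities, the kernel and the bandwidths $b_n$, the error of the normal approximation is
$$O\big((nb_n)^{-1/2}+\delta_n^{1/3}\big)\quad\text{whenever}\quad \delta_n=\sum_{r\ge1}\min\{b_n,\alpha(r)/b_n\}\to0 .$$
This implies both of their theorems. The only results quoted in the proof are the covariance inequality for bounded random variables and Esseen's smoothing inequality.

2010 *Mathematics Subject Classification.* 62G07, 62G20, 60F05.

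*Key words and phrases.* Berry-Esseen bound, recursive kernel estimator, $\alpha$-mixing, characteristic function.

## 1. Introduction

Kernel smoothing, which goes back to Rosenblatt [14] and Parzen [11], is a standard way to estimate the density $f$ of observations $X_1,X_2,\dots$. When data arrive one at a time, it is convenient to give each observation its own bandwidth, so that the estimate can be updated rather than recomputed. For a kernel $K$ and bandwidths $0<b_j\to0$, two such estimators are
$$
\widehat f_n(x)=\frac1{n\sqrt{b_n}}\sum_{j=1}^n b_j^{-1/2}K\Big(\frac{x-X_j}{b_j}\Big),\qquad
\widetilde f_n(x)=\frac1n\sum_{j=1}^n\frac1{b_j}K\Big(\frac{x-X_j}{b_j}\Big).
$$
Wegman and Davies [15] studied them for independent data, and Masry [9] proved their asymptotic normality under weak dependence.

Berry-Esseen bounds for these estimators were given by Liang and Baek [7] for negatively associated samples and by Liu and Niu [8] for $\alpha$-mixing samples. The proof in [8] divides the sample into large and small blocks and estimates the variances and covariances of the pieces. It then applies a moment inequality for mixing sums, a decoupling inequality for the large blocks, and the Berry-Esseen theorem for their independent copies.

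Here we observe that the blocks are unnecessary. Each kernel term is rarely large, and two of them are large together much more rarely still. The characteristic function of the sum can therefore be compared directly with the product of the characteristic functions of the single terms. The error is a sum over pairs of indices, estimated just as one estimates a variance, and one application of Esseen's inequality finishes the proof.

The devices we use are known. The comparison is an analogue of Newman's inequality [10] for associated variables. The closest earlier argument is that of Bardet, Doukhan, Lang and Ragache [1, Lemma 3 and Proposition 4.2]. They reduce the central limit theorem to covariances of complex exponentials and apply this to the non-recursive kernel estimator; see also Coulon-Prieur and Doukhan [2]. Expanding such a covariance along the increments of the past belongs to the Lindeberg method of Rio [13] and Dedecker [3]. El Machkouri [4] used that method to prove asymptotic normality of the non-recursive estimator under strong mixing, without blocks. Our contribution is to show that a quantitative form of these ideas gives the theorems of [8] in full, with a smaller bound and fewer assumptions.

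With $\mathcal F_l^m=\sigma(X_j:l\le j\le m)$, the mixing coefficients are
$$
\alpha(r)=\sup_{l\ge1}\sup\big\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_1^l,\ B\in\mathcal F_{l+r}^\infty\big\},
$$
and the sequence is called $\alpha$-mixing if $\alpha(r)\to0$.

Section 2 contains the assumptions and the results. Section 3 derives the results from three lemmas, which are proved in Section 4.

## 2. Main results

The point $x$ is fixed, $\Phi$ is the standard normal distribution function, and $C$ denotes a constant independent of $n$ that may change at each occurrence. The bounds below are stated for large $n$. Their right-hand sides are positive, so enlarging $C$ extends them to every $n$ for which the statistic is defined.

We use the assumptions of [8], with the same labels.

- **(B1)** In a neighborhood of $x$, (i) $f'$ exists and is bounded; (ii) $f''$ exists and is bounded.
- **(B2)** Each pair $(X_1,X_{1+r})$, $r\ge1$, has a density $f(y,z,r)$, and $|f(y,z,r)-f(y)f(z)|\le c_0$ for all $y,z,r$.
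- **(B3)** $K$ is bounded and has bounded support, $\int K(y)\,dy=1$, and $\int yK(y)\,dy=0$.
- **(B4)** (i) $b_n$ is non-increasing; (ii) $n^{-1}\sum_{j\le n}b_j/b_n=O(1)$; (iii) $n^{-1}\sum_{j\le n}b_n/b_j\to\theta_1\in(0,\infty)$.
- **(B5)** The positive integers $p=p_n<n$ and $q=q_n<n$ tend to infinity. With $k=[n/(p+q)]$ and $u(q)=\sum_{r\ge q}\alpha^{1/3}(r)$, we have (i) $pk/n\to1$; (ii) $pb_n\to0$ and $pb_n^{1/2}\to\infty$; (iii) $b_n^{-1/3}u(q)\to0$ and $kb_n^{1/2}\alpha^{2/3}(q)\to0$.

The index $v=1$ refers to $\widehat f_n$ and $v=2$ to $\widetilde f_n$. The common hypotheses are the following.

- **(H$_v$)** $\{X_j\}$ is stationary and $\alpha$-mixing, $f$ is continuous and positive at $x$, and (B2), (B3) and (B4)(i) hold. In addition, (B4)(ii) holds if $v=1$, and (B4)(iii) holds if $v=2$.

Put
$$
T_{1n}=\sqrt{nb_n}\,\{\widehat f_n(x)-E\widehat f_n(x)\},\qquad T_{2n}=\sqrt{nb_n}\,\{\widetilde f_n(x)-E\widetilde f_n(x)\},
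$$
$$
\sigma_{vn}^2=\operatorname{Var}(T_{vn}),\qquad F_{vn}(z)=P(T_{vn}/\sigma_{vn}\le z),\qquad \sigma_1^2=f(x)\int K^2(y)\,dy,\qquad\sigma_2^2=\theta_1\sigma_1^2,
$$
$$
\delta_n=\sum_{r\ge1}\min\{b_n,\alpha(r)/b_n\}.
$$

**Theorem 2.1.** *Let $v\in\{1,2\}$. If* (H$_v$) *holds and $\delta_n\to0$, then $\sigma_{vn}^2\to\sigma_v^2$ and*
$$
\sup_z|F_{vn}(z)-\Phi(z)|\le C\big\{(nb_n)^{-1/2}+\delta_n^{1/3}\big\}.
$$

*Remark 2.1.* For every integer $m\ge1$,
$$
\delta_n\le mb_n+b_n^{-1}\sum_{r\ge m}\alpha(r).\tag{2.1}
$$
If $\alpha(r)=O(r^{-\tau})$ with $\tau>2$, the choice $m=\lceil b_n^{-2/\tau}\rceil$ gives $\delta_n=O(b_n^{1-2/\tau})$. Under (H$_v$), the error is then $O\big((nb_n)^{-1/2}+b_n^{(\tau-2)/(3\tau)}\big)$.

To state the bounds of [8], put
$$
\gamma_{1n}=\frac{kq}n+b_n^{-1/3}u(p),\qquad \gamma_{2n}=\frac p{nb_n^{3/2}},\qquad R_n=\gamma_{1n}^{1/3}+\gamma_{2n}^{1/2}+b_n^{-1/3}u(q).
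$$

**Theorem 2.2.** *Let $v\in\{1,2\}$. If* (H$_v$) *and* (B5) *hold, then*
$$
\sup_z|F_{vn}(z)-\Phi(z)|\le CR_n .
$$

**Corollary 2.1.** *If* (H$_1$), (B5) *and* (B1)(i) *hold, then*
$$
\sup_z|P(T_{1n}/\sigma_1\le z)-\Phi(z)|\le CR_n .
$$

**Corollary 2.2.** *If* (H$_2$), (B5) *and* (B1)(ii) *hold and $n^{-1}\sum_{j\le n}(b_j/b_n)^2=O(1)$, then*
$$
\sup_z\Big|P\Big(\sigma_{2n}^{-1}\sqrt{nb_n}\,\{\widetilde f_n(x)-f(x)\}\le z\Big)-\Phi(z)\Big|\le C\big\{R_n+\sqrt{nb_n^5}\big\}.
$$

*Remark 2.2.* Theorems 2.1 and 2.2 of [8] assume (H$_v$), (B5) and also $\alpha(r)=O(r^{-\tau})$ for some $\tau>6$. Their bounds are constant multiples of
$$
R_n+(p/n)^{1/3}+kb_n^{1/2}\alpha^{2/3}(q)+(pb_n)^{1/3}\qquad(v=1),
$$
$$
R_n+(p/n)^{1/3}+kb_n^{1/2}\alpha^{2/3}(q)\qquad(v=2).
$$
Thus Theorem 2.2 above contains both. In the same way, our corollaries contain Corollaries 2.1 and 2.2 of [8]. The bandwidth condition in the latter is misprinted in [8], and we have taken it from Lemma 3.5 of that paper.

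## 3. Proofs of main results

Let $\xi_1,\dots,\xi_n$ be real random variables such that $\xi_j$ is a Borel function of $X_j$, $E\xi_j=0$ and $|\xi_j|\le M$. Write
$$
S=\sum_{j=1}^n\xi_j,\qquad s^2=\sum_{j=1}^nE\xi_j^2,\qquad
D=\sum_{1\le l<j\le n}\min\big\{E|\xi_l\xi_j|+E|\xi_l|\,E|\xi_j|,\ 16M^2\alpha(j-l)\big\}.
$$
The first two lemmas hold for any such variables.

**Lemma 3.1.** *We have $|\operatorname{Var}(S)-s^2|\le2D$, and for all real $t$,*
$$
\Big|Ee^{itS}-\prod_{j=1}^nEe^{it\xi_j}\Big|\le Dt^2 .
$$

**Lemma 3.2.** *There is an absolute constant $C$ such that, for every $\sigma>0$,*
$$
\sup_z|P(S/\sigma\le z)-\Phi(z)|\le C\Big\{\frac M\sigma+\Big(\frac{D+|s^2-\sigma^2|}{\sigma^2}\Big)^{1/3}\Big\}.
$$

To treat both estimators together, take
$$
K_j=\frac1{b_j}K\Big(\frac{x-X_j}{b_j}\Big),\qquad
a_j=\begin{cases}\sqrt{b_j/n},&v=1,\\ \sqrt{b_n/n},&v=2,\end{cases}\qquad
\xi_j=a_j(K_j-EK_j).\tag{3.1}
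$$
Then $S=T_{vn}$. By (B4)(i), $a_j/b_j\le(nb_n)^{-1/2}$ for $j\le n$, so we may take $M=2\|K\|_\infty(nb_n)^{-1/2}$.

**Lemma 3.3.** *Under* (H$_v$), *the variables* (3.1) *satisfy $D\le C\delta_n$ and $s^2\to\sigma_v^2$. If $v=1$ and* (B1)(i) *also holds, then $|s^2-\sigma_1^2|\le Cb_n$.*

*Proof of Theorem 2.1.* Lemmas 3.1 and 3.3 give $|\sigma_{vn}^2-s^2|\le2D\le C\delta_n\to0$. Hence $\sigma_{vn}^2\to\sigma_v^2>0$. Now apply Lemma 3.2 with $\sigma=\sigma_{vn}$. □

*Proof of Theorem 2.2.* Since $\sum_{r\ge q}\alpha(r)\le u(q)^3$, inequality (2.1) gives
$$
\delta_n^{1/3}\le(qb_n)^{1/3}+b_n^{-1/3}u(q).
$$
By (B5)(i) and (ii),
$$
qb_n=\frac{kq}n\cdot\frac n{kp}\cdot pb_n=o\Big(\frac{kq}n\Big).\tag{3.2}
$$
As $kq\le n$, this and (B5)(iii) show that $\delta_n\to0$ and $\delta_n^{1/3}\le CR_n$. Also $(nb_n)^{-1}=\gamma_{2n}b_n^{1/2}/p\le C\gamma_{2n}$. The result follows from Theorem 2.1. □

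*Proof of Corollary 2.1.* Lemma 3.2 with $\sigma=\sigma_1$ and Lemma 3.3 give the bound $C\{(nb_n)^{-1/2}+\delta_n^{1/3}+b_n^{1/3}\}$. The first two terms were estimated in the preceding proof, and $b_n\le qb_n\le C\gamma_{1n}$ by (3.2). □

*Proof of Corollary 2.2.* Taylor's formula and (B3) give $|EK_j-f(x)|\le Cb_j^2$ for large $j$, and hence for all $j$ after enlarging $C$. Thus $|E\widetilde f_n(x)-f(x)|\le Cn^{-1}\sum_{j\le n}b_j^2\le Cb_n^2$. Since $\sigma_{2n}\to\sigma_2>0$, the statistic differs from $T_{2n}/\sigma_{2n}$ by a non-random quantity of order $\sqrt{nb_n^5}$. Now use Theorem 2.2 and the Lipschitz continuity of $\Phi$. □

## 4. Appendix

We quote two classical inequalities. For complex random variables, $\operatorname{Cov}(U,V)$ means $EUV-EU\,EV$.

**Lemma 4.1** ([6, Theorem A.5]). *If $U$ and $V$ are bounded complex random variables, measurable with respect to $\mathcal F_1^l$ and $\mathcal F_{l+r}^\infty$ respectively, then*
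$$
|\operatorname{Cov}(U,V)|\le16\,\alpha(r)\|U\|_\infty\|V\|_\infty .
$$

The cited theorem treats real variables, with constant $4$. Separating real and imaginary parts gives the form above.

**Lemma 4.2** (Esseen; [5, Section XVI.3, Lemma 2]). *If $Y$ is a real random variable with mean zero, then for every $T>0$,*
$$
\sup_z|P(Y\le z)-\Phi(z)|\le\frac1\pi\int_{-T}^T\frac{|Ee^{itY}-e^{-t^2/2}|}{|t|}\,dt+\frac{24}{\pi\sqrt{2\pi}\,T}.
$$

*Proof of Lemma 3.1.* Let $W_0=0$, $W_j=\xi_1+\dots+\xi_j$ and $\psi_j=Ee^{it\xi_j}$. Set
$$
U_l=e^{itW_l}-e^{itW_{l-1}},\qquad V_j=e^{it\xi_j}-1 .
$$
Telescoping, and then using $e^{itW_{j-1}}=1+\sum_{l<j}U_l$, we obtain
$$
Ee^{itS}-\prod_{j=1}^n\psi_j
=\sum_{j=1}^n\big(Ee^{itW_j}-\psi_jEe^{itW_{j-1}}\big)\prod_{m=j+1}^n\psi_m
=\sum_{l<j}\operatorname{Cov}(U_l,V_j)\prod_{m=j+1}^n\psi_m .
$$
Here $U_l$ is $\mathcal F_1^l$-measurable with $|U_l|\le|t\xi_l|$, and $V_j$ is a function of $X_j$ with $|V_j|\le|t\xi_j|$. The triangle inequality and Lemma 4.1 therefore give
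$$
|\operatorname{Cov}(U_l,V_j)|\le t^2\min\big\{E|\xi_l\xi_j|+E|\xi_l|\,E|\xi_j|,\ 16M^2\alpha(j-l)\big\}.
$$
Since $|\psi_m|\le1$, summing proves the second assertion. The same minimum bounds $|\operatorname{Cov}(\xi_l,\xi_j)|$, which proves the first. □

*Proof of Lemma 3.2.* By scaling, assume $\sigma=1$, and put $\rho=D+|s^2-1|$. The claim is trivial if $\rho>1/2$, so assume $\rho\le1/2$. Then $1/2\le s^2\le3/2$.

We first give the usual estimate of a product of characteristic functions (compare [12, Chapter 5]). Let $|t|\le1/M$ and $d_j=E\xi_j^2\le M^2$, so that $d_jt^2\le1$. By Taylor's formula,
$$
\big|\psi_j-1+\tfrac12d_jt^2\big|\le\tfrac16Md_j|t|^3,\qquad
\big|e^{-d_jt^2/2}-1+\tfrac12d_jt^2\big|\le\tfrac18d_j^2t^4\le\tfrac18Md_j|t|^3 .
$$
Hence $|\psi_j|\le1-d_jt^2/3\le e^{-d_jt^2/3}$ and $|\psi_j-e^{-d_jt^2/2}|\le\frac13Md_j|t|^3$. Replacing the factors one at a time gives
$$
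\Big|\prod_{j=1}^n\psi_j-e^{-s^2t^2/2}\Big|\le\frac13M|t|^3\sum_{j=1}^nd_je^{-(s^2-d_j)t^2/3}\le M|t|^3e^{-t^2/6}.
$$

Together with Lemma 3.1 and $|e^{-s^2t^2/2}-e^{-t^2/2}|\le|s^2-1|t^2/2$, this yields
$$
|Ee^{itS}-e^{-t^2/2}|\le\rho t^2+M|t|^3e^{-t^2/6},\qquad|t|\le1/M .
$$
Lemma 4.2 with $T=(M+\rho^{1/3})^{-1}$ now gives
$$
\sup_z|P(S\le z)-\Phi(z)|\le C(\rho T^2+M+T^{-1})\le C(M+\rho^{1/3}).\qquad\square
$$

*Proof of Lemma 3.3.* Since $f$ is continuous at $x$ and $K$ is bounded with bounded support, the numbers $E|K_j|=\int|K(y)|f(x-b_jy)\,dy$ are finite and converge. They are therefore bounded. For $l<j$, stationarity and (B2) give
$$
E|K_lK_j|\le E|K_l|\,E|K_j|+c_0\Big(\int|K(y)|\,dy\Big)^2\le C .
$$
Consequently $E|\xi_l\xi_j|+E|\xi_l|\,E|\xi_j|\le Ca_la_j$. Moreover, for each lag $r\ge1$,
$$
\sum_{l=1}^{n-r}a_la_{l+r}\le\sum_{j=1}^na_j^2\le Cb_n ,
$$
where the last step uses (B4)(ii) if $v=1$ and is immediate if $v=2$. Since $nM^2=4\|K\|_\infty^2/b_n$, grouping the pairs in $D$ by their lag gives
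$$
D\le\sum_{r\ge1}\min\{Cb_n,\ 16nM^2\alpha(r)\}\le C\delta_n .
$$

Next, $s^2=\sum_{j\le n}(a_j^2/b_j)w_j$, where
$$
w_j=b_j\operatorname{Var}(K_j)=\int K^2(y)f(x-b_jy)\,dy-b_j(EK_j)^2\to\sigma_1^2 .
$$
The weights $a_j^2/b_j$ are at most $1/n$, so
$$
\Big|s^2-\sigma_1^2\sum_{j=1}^n\frac{a_j^2}{b_j}\Big|\le\frac1n\sum_{j=1}^n|w_j-\sigma_1^2|\to0.\tag{4.1}
$$
The sum of the weights equals $1$ if $v=1$, and tends to $\theta_1$ by (B4)(iii) if $v=2$. Thus $s^2\to\sigma_v^2$.

Finally, under (B1)(i) we have $|w_j-\sigma_1^2|\le Cb_j$ for large $j$, and hence for all $j$ after enlarging $C$. For $v=1$, (4.1) and (B4)(ii) then give $|s^2-\sigma_1^2|\le Cb_n$. □
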